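\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{One Sensor Suffices: Filtering and Learning of Unmodeled Dynamics from Partial Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based model predictive control (LBMPC) corrects a nominal linear model with a statistical estimate of the unmodeled dynamics. Its convergence theory assumes that every state is measured, because otherwise a constant modeling error cannot be distinguished from a shift of the state. This note shows that the shift is the only ambiguity, for systems that are driven by nondegenerate Gaussian noise and whose unmodeled dynamics level off at infinity. The first part proves that, under a generic rank condition, the joint law of $12p+3$ noisy samples of a single output determines the initial distribution and the entire nonlinear drift of a $p$-dimensional system, up to that shift. The second part learns the drift from one closed-loop trajectory at a logarithmic rate, and proves that the resulting filter and control objective converge to those computed from the true model. No exciting input is used, and the sampling period is fixed.
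\end{abstract}

\section{Introduction}

This note takes up a question left by Aswani, Gonzalez, Sastry, and Tomlin \cite{note} in their analysis of LBMPC \cite{lbmpc}. They showed that the state and the unmodeled dynamics cannot in general be estimated together unless all states are measured. Their convergence results for the control law also require sufficient excitation and, with noisy measurements, a sampling period that tends to zero. We remove these three requirements for a nonparametric class of systems with process noise, once the origin of the unmeasured coordinates is fixed. Section \ref{sec:limits} determines exactly what partial measurements reveal, Section \ref{sec:learn} constructs an estimator, and Section \ref{sec:epi} treats the filter and the control law.

The state $x\in\R^p$, where $p\ge2$, and the measurements $y_j\in\R^q$ obey
\begin{equation}\label{eq:model}
\begin{aligned}
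dx&=\big(Ax+Bu+g(x)\big)\,dt+Q^{1/2}dW,\\
y_j&=Cx(t_j)+\epsilon_j,\qquad t_j=jT_s .
\end{aligned}
\end{equation}
The matrices $A,B,C$ and the positive definite matrix $Q$ are known, and $W$ is a standard Brownian motion. The case $q=1$, $B=0$ is allowed. The errors $\epsilon_j$ are i.i.d.\ with a known law whose characteristic function is nonzero on a dense set, as is true of bounded noise and of Gaussian noise. The initial state, $W$, and the errors are independent.

The unmodeled dynamics belong to the class $\mathcal G$ of Lipschitz maps $g=K+\gamma$, where $K$ is a constant, $\gamma(x)\to0$ as $|x|\to\infty$, and
\begin{equation}\label{eq:class}
|g(x+v)-g(x)|\le\kappa(|x|)\qquad\text{whenever }|v|\le1,
\end{equation}
for some bounded, nonincreasing, integrable function $\kappa$ on $[0,\infty)$. Condition (\ref{eq:class}) holds if either $\gamma$ or its Jacobian is $O(|x|^{-s})$ for some $s>1$. On any given bounded region, $g$ can be an arbitrary Lipschitz vector field.

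A prime denotes transposition. We assume throughout that $A$ has no nonzero eigenvalue in $(2\pi i/T_s)\mathbb Z$, and that
\begin{equation}\label{eq:H}
\left(e^{HT_s},\begin{bmatrix}0\\C'\end{bmatrix}\right)\text{ is controllable, where }H=\begin{bmatrix}A&Q\\0&-A'\end{bmatrix}.
\end{equation}
The second block row shows that $(e^{AT_s},C)$ is then observable.

\begin{remark}
For Hurwitz $A$, condition (\ref{eq:H}) is minimality of the sampled nominal model as a stochastic realization \cite{lindquist}. It also holds for all $Q$ and $T_s$ if $A$ is nilpotent and $(A,C)$ is observable, as for a chain of integrators with one position sensor. In that case $H$ is nilpotent, so it is enough to apply the Popov-Belevitch-Hautus test to $H$ at zero. If $A'\alpha=0$, $Q\alpha=A\beta$ and $C\beta=0$, then $\alpha'Q\alpha=0$, so $\alpha=0$ and hence $\beta=0$. By analyticity, our assumptions therefore hold for almost every $(A,C,Q,T_s)$, even with $q=1$.
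\end{remark}

We write $\|\cdot\|$ for a supremum norm and $\lesssim$ for an inequality up to a constant factor. The theorems of Cameron-Martin, Girsanov, and Fernique are used in their standard forms.

\section{Exact Limits on Filtering and Learning}\label{sec:limits}

A \emph{model} is a pair $(\Pi,g)$, where $\Pi$ is an arbitrary law for $x(0)$ and $g\in\mathcal G$. If $Ca=0$, then $x+a$ gives the same measurements as $x$, and it solves (\ref{eq:model}) with $g$ replaced by $g(\cdot-a)-Aa$. We call this the \emph{translate} of the model by $a$. It is the obstruction behind Theorem 1 of \cite{note}. Our main result is that there is no other. Let $M=6p+1$.

\begin{theorem}\label{thm:main}
Fix any bounded deterministic input, for example $u\equiv0$. Two models give the same law of $(y_0,\ldots,y_{2M})$ if and only if one is the translate of the other by some $a\in\ker C$.
\end{theorem}

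\begin{corollary}\label{cor:rank}
Suppose $K$ is known to lie in the range of a $p\times r$ matrix $E$ of rank $r\ge0$, while $\gamma$ is not restricted further. The law of $(y_0,\ldots,y_{2M})$ determines $(\Pi,g)$ if and only if
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}A&E\\C&0\end{bmatrix}=p+r .
\end{equation}
\end{corollary}

\begin{proof}
The translate by $a$ has offset $K-Aa$. A translate with $a\neq0$ is therefore admissible exactly when the matrix in (\ref{eq:rank}) has a nontrivial kernel.
\end{proof}

\begin{remark}
For $E=\mathbb I$, condition (\ref{eq:rank}) is the requirement $\rank C=p$ of \cite{note}. For a known offset ($r=0$), it always holds. In general it is the test used in offset-free MPC for estimating a \emph{constant} disturbance \cite{offset}. Learning the $p$ unknown functions in $\gamma$ thus takes no further sensors.
\end{remark}

\begin{remark}
Observers that treat $g(x)$ as an unknown input need at least as many sensors as unknown channels \cite{hautus}. Identifiability theorems for nonparametric hidden Markov models assume a finite state space \cite{allman}, a noisy injective measurement of the state \cite{gassiat,halva}, or injectivity of operators that depend on the unknown model \cite{hushum}. The low-frequency theory of diffusions in \cite{nickl} observes the full state of a reversible process. Joint filtering and learning with a nominal model and localized basis functions has been developed algorithmically \cite{kullberg}, and \cite{ye} gives a limitation on state estimation when the linear model is itself unknown. We know of no earlier theorem that identifies a nonparametric multivariate drift from a sampled scalar output.
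\end{remark}

\begin{remark}
The process noise is essential. If $Q=0$ and $u=0$, then every change of variables $x\mapsto x+\chi(x)a$, with $a\in\ker C$ and $\chi$ a small smooth bump, preserves both the outputs and the class $\mathcal G$. This is the familiar ambiguity of deterministic realization theory \cite{sussmann}.
\end{remark}

The idea of the proof is to reweight the data exponentially. This turns the process noise into a virtual input, which can send the hidden state through the nonlinearity at high speed and in any direction. What remains in the limit is a line integral of $g$. Recovering line integrals from a high-speed limit is an idea from inverse scattering \cite{enss}. The closest result for diffusions is that of Albeverio and Marinelli \cite{albeverio}, who recover a gradient drift inside a domain from short-time transition probabilities of the full state outside it. Here the state is hidden and short times are unavailable, so the fast paths must be produced by weights on finitely many outputs.

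\subsection{Probe Design}

Given $\theta=(\theta_0,\ldots,\theta_N)$ with $\theta_j\in\R^q$, consider on $[0,t_N]$ the system
\begin{equation}\label{eq:ham}
\dot\xi=A\xi+Q\lambda,\qquad\dot\lambda=-A'\lambda,\qquad\lambda(t_j^+)=\lambda(t_j^-)-C'\theta_j .
\end{equation}
By (\ref{eq:H}), any $2p$ consecutive jumps can add an arbitrary free solution $e^{Ht}\zeta$ to $(\xi,\lambda)$, and the jumps can be chosen linear in $\zeta$. For a continuous semimartingale $X$, integration by parts gives
\begin{equation}\label{eq:parts}
\langle\theta,X\rangle:=\sum_{j=0}^N\theta_j'CX(t_j)=\lambda(0^-)'X(0)-\lambda(t_N^+)'X(t_N)+\int_0^{t_N}\lambda'(dX-AX\,dt).
\end{equation}

\begin{lemma}\label{lem:steer}
Let $s_0,s_1\in\R^{2p}$ be nonzero, and let each have the form $(\xi,0)$ or $(0,\lambda)$. There are jumps $\theta_1,\ldots,\theta_{M-1}$ that steer (\ref{eq:ham}) from $s_0$ at $0^+$ to $s_1$ at $t_M^-$, with $\xi(t)\ne0$ for $0<t<t_M$.
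\end{lemma}

\begin{proof}
A free solution through such a point has $\xi\neq0$ at all other times. This is clear if $\lambda=0$, and otherwise it follows from $\frac{d}{dt}\lambda'\xi=\lambda'Q\lambda>0$.

Split the $6p$ jumps into three consecutive groups of $2p$. First steer $s_0$ to $s_1$ using only the middle group. The resulting path $\bar\xi$ is nonzero on $(0,t_{2p+1}]\cup[t_{4p},t_M)$. Now use the first group to add $e^{Ht}\zeta$ and the last group to remove it. The path is unchanged on $[0,t_1]\cup[t_{M-1},t_M]$, so for small $\zeta$ it remains nonzero on $(0,t_{2p+1}]\cup[t_{4p},t_M)$. It vanishes at some $t\in[t_{2p+1},t_{4p}]$ only if
\[
\zeta=e^{-Ht}\big(-\bar\xi(t),\ell\big)\quad\text{for some }\ell\in\R^p .
\]
These $\zeta$ form a locally Lipschitz image of a set of dimension $p+1<2p$. Hence almost every small $\zeta$ works.
\end{proof}

Unless stated otherwise, we start (\ref{eq:ham}) from $(0,0)$ at time $0^-$. Call $\theta$ \emph{balanced} if $\lambda(t_N^+)=0$. Equivalently, $\theta$ is orthogonal to $(Ce^{At_j}a)_{j\le N}$ for every $a\in\R^p$. A balanced $\theta$ is a \emph{probe} if the zero set $Z$ of $\xi$ is $\{0\}$ or $\{0,t_M\}$ and, for some $c>0$,
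\begin{equation}\label{eq:probe}
|\xi(t)|\ge c\,\dist(t,Z),\qquad 0\le t\le t_N .
\end{equation}
Fix a unit vector $\omega_0$ in the range of $QC'$.

\begin{lemma}\label{lem:probes}
There are probes of the following kinds, all with $\dot\xi(0^+)=\omega_0$:
\begin{enumerate}[(a)]
\item $\theta^\circ$, with $N=M$ and $Z=\{0\}$;
\item $\theta^-$, with $N=M$, $Z=\{0,t_M\}$, and $\dot\xi(t_M^-)=\omega_0$;
\item $\theta^\omega$ for each unit vector $\omega$, with $N=2M$, $Z=\{0,t_M\}$, and $\dot\xi(t_M^\pm)=\omega$.
\end{enumerate}
The $\theta^\omega$ can be chosen bounded and measurable in $\omega$, with a common constant in (\ref{eq:probe}). Every balanced $\theta$ near $\theta^\circ$ is a probe with $Z=\{0\}$.
\end{lemma}

\begin{proof}
Choose $\theta_0$ so that the state at $0^+$ is $(0,Q^{-1}\omega_0)$, and apply Lemma \ref{lem:steer}. For (a), steer to $(\omega_0,0)$. For (b), steer to $(0,Q^{-1}\omega_0)$ and set $\theta_M=-\theta_0$. For (c), steer to $(0,Q^{-1}\omega)$ and then on to $(\omega_0,0)$. Unspecified jumps are zero. At each zero of $\xi$ we have $\dot\xi=Q\lambda\ne0$, which gives (\ref{eq:probe}).

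Inequality (\ref{eq:probe}) persists, with $c/2$ in place of $c$, under a change in $\xi$ that vanishes on $Z$ and has a small Lipschitz constant. This proves the last claim. It also lets us pass from $\theta^\omega$ to a probe for any nearby $\tilde\omega$, by adding jumps linear in $\tilde\omega-\omega$ that correct the state at $t_M$ and restore it at $t_{2M}$. Compactness of the sphere finishes the proof.
\end{proof}

\subsection{Exponential Reweighting}

Let $z$ solve (\ref{eq:model}) with $g$ replaced by $K$, using the same $x(0)$, $u$, and $W$. Time integrals involving $\lambda$ are over $[0,t_N]$. For a probe $\theta$ and $R>0$, define
\[
\mathcal E_R=\exp\Big(R\langle\theta,x\rangle-R\!\int\!\lambda'Bu-\tfrac{R^2}{2}\!\int\!\lambda'Q\lambda\Big),\qquad c_R=\exp\Big(R\!\int\!\lambda'g(R\xi)\Big).
\]
The weight $\mathcal E_R$ is a known function of the noiseless outputs, while $c_R$ is an unknown constant. Define also
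\begin{equation}\label{eq:ray}
P^\omega g(v)=\int_{-\infty}^\infty\omega'Q^{-1}\big[g(v+s\omega)-g(s\omega)\big]\,ds .
\end{equation}
Let $P^+g$ and $P^-g$ be the same integral with $\omega=\omega_0$, taken over $s>0$ and $s<0$ respectively, and let $P^\circ g=0$. The symbol $\bullet$ stands for any of $\circ$, $-$, $\omega$.

\begin{lemma}\label{lem:tilt}
Define $\rho_R$ and $I_R$ by
\[
\rho_R(t)=\int_0^te^{A(t-s)}\gamma(R\xi+z+\rho_R)\,ds,\qquad I_R=R\!\int\!\lambda'\big[\gamma(R\xi+z+\rho_R)-\gamma(R\xi)\big].
\]
For every bounded measurable function $\Psi$ of the path,
\begin{equation}\label{eq:tilt}
\E\big[\mathcal E_R\Psi(x-R\xi)\big]=c_R\,\E\big[e^{I_R}\Psi(z+\rho_R)\big].
\end{equation}
Uniformly in $R$, we have $\|\rho_R\|\lesssim1$ and $|I_R|\lesssim1+\|z\|$. As $R\to\infty$, we have $R^{-1}\log c_R\to\int\lambda'K$, and pathwise $\|\rho_R\|\to0$ and $I_R$ tends to a finite limit $I$. For the probe $\theta^\bullet$,
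\begin{equation}\label{eq:I}
I=P^+g(z(0))+P^\bullet g(z(t_M)),
\end{equation}
and the functions $P^+g$ and $P^\bullet g$ are continuous.
\end{lemma}

\begin{proof}
By (\ref{eq:parts}),
\begin{equation}\label{eq:ER}
\mathcal E_R=\exp\Big(R\!\int\!\lambda'Q^{1/2}dW-\tfrac{R^2}2\!\int\!\lambda'Q\lambda\Big)\exp\Big(R\!\int\!\lambda'g(x)\Big).
\end{equation}
By the Cameron-Martin theorem, the first factor adds $RQ\lambda$ to the drift in (\ref{eq:model}). The solution then becomes $R\xi+z+\rho_R$, which proves (\ref{eq:tilt}). The claims about $\rho_R$ and $c_R$ follow by bounded convergence, because $\gamma$ is bounded and vanishes at infinity, and $\xi\neq0$ almost everywhere.

Split the integral $I_R$ according to the nearest point $t_*\in Z$, and substitute $t=t_*+s/R$. Put $\bar v=\|z\|+\sup_R\|\rho_R\|$. By (\ref{eq:class}) and (\ref{eq:probe}), the integrand is at most a constant times
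\[
\mathbf 1\{c|s|\le\bar v\}+(1+\bar v)\,\kappa(c|s|-\bar v)\,\mathbf 1\{c|s|>\bar v\},
\]
whose integral is $\lesssim1+\|z\|$. For fixed $s$, we have $R\xi(t)\to s\dot\xi(t_*^\pm)$, $\lambda(t)\to Q^{-1}\dot\xi(t_*^\pm)$, and $(z+\rho_R)(t)\to z(t_*)$. Dominated convergence gives the limit and (\ref{eq:I}). The same majorant shows that the integrals (\ref{eq:ray}) converge absolutely and are continuous in $v$.
\end{proof}

Two facts about the linear system let us read off the information in this limit. The first concerns the offset.

\begin{lemma}\label{lem:offset}
Let $v\in\R^p$. If $\int\lambda'v=0$ for all balanced $\theta$ near $\theta^\circ$, then $v=-Aa$ for some $a\in\ker C$.
\end{lemma}

\begin{proof}
By linearity, the hypothesis holds for every balanced $\theta$ with $N=M$. By (\ref{eq:parts}), the sampled outputs of any solution of $\dot w=Aw+v$ are orthogonal to all such $\theta$. They are therefore the outputs of a solution of $\dot w=Aw$. Subtracting, we find a solution of $\dot w=Aw+v$ with $Cw(t_j)=0$ for $j\le M$. Let $a=w(0)$, so that $Ca=0$. Then
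\[
0=Cw(t_{j+1})-Cw(t_j)=Ce^{At_j}\Big(\int_0^{T_s}e^{As}ds\Big)(Aa+v),\qquad j<M .
\]
The matrix in parentheses is invertible by our assumption on the eigenvalues of $A$. Observability gives $Aa+v=0$.
\end{proof}

The second fact says that the outputs of the linear system measure $z(0)$ and $z(t_M)$ with an independent error.

\begin{lemma}\label{lem:deconv}
For $\alpha,\beta\in\R^p$, there are $\tau=(\tau_0,\ldots,\tau_M)$ and a bounded function $\mu$ on $[0,t_M]$, both linear in $(\alpha,\beta)$, such that
\begin{equation}\label{eq:deconv}
\langle\tau,X\rangle=\alpha'X(0)+\beta'X(t_M)+\int_0^{t_M}\mu'(dX-AX\,dt)
\end{equation}
for all continuous semimartingales $X$. The variables $G=\int_0^{t_M}\mu'Q^{1/2}dW$, taken jointly over $(\alpha,\beta)$, are independent of $(z(0),z(t_M))$.
\end{lemma}

\begin{proof}
Let $\tau$ steer (\ref{eq:ham}) from $(0,\alpha)$ at $0^-$ to $(0,-\beta)$ at $t_M^+$, and let $\mu$ be the second component of the solution. Then (\ref{eq:deconv}) is (\ref{eq:parts}). Write $\eta(t)=\int_0^te^{A(t-s)}Q^{1/2}dW$. The covariance of $\eta(t_M)$ and $G$ is $\int_0^{t_M}e^{A(t_M-s)}Q\mu\,ds$. This is the first component of the solution at $t_M$, which is zero. These variables are jointly Gaussian and independent of $z(0)$, and so the claim follows.
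\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Translates have the same outputs. Conversely, suppose that $(\Pi,g)$ and $(\tilde\Pi,\tilde g)$ give the same law of the measurements. Dividing characteristic functions and using continuity shows that $(Cx(t_j))_{j\le2M}$ has the same law in both models.

Let $Y(X)=(CX(t_j))_{j\le M}$, and apply (\ref{eq:tilt}) with $\Psi=\psi\circ Y$, where $\psi$ is continuous with compact support. The left side is the same in both models. If $\psi(Y(z+\rho_R))\ne0$, then observability gives $|x(0)|\lesssim1+\|\eta\|$, and so $|I_R|\lesssim1+\|\eta\|$. Since $\|\eta\|$ has Gaussian tails, dominated convergence applies to the expectation on the right side.

Choose first a function $\psi\ge0$ for which this expectation has a positive limit in both models. It follows that $\tilde c_R/c_R$ tends to some $c_\theta\in(0,\infty)$. Consequently, for every probe and every $\psi$,
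\begin{equation}\label{eq:match}
\int\lambda'(\tilde K-K)=0,\qquad\E\big[e^I\psi(Y(z))\big]=c_\theta\,\E\big[e^{\tilde I}\psi(Y(\tilde z))\big].
\end{equation}
Lemma \ref{lem:offset} gives $\tilde K=K-Aa$ with $Ca=0$. After replacing the first model by its translate, we may assume that $K=\tilde K$. We must show that the two models are now equal.

Take the probe $\theta^\bullet$, and let $\nu$ be the law of $w=(z(0),z(t_M))$ weighted by $e^I$. By (\ref{eq:I}),
\begin{equation}\label{eq:nu}
\nu(dx,dv)=e^{P^+g(x)}\,\Pi(dx)\;e^{P^\bullet g(v)}\,\mathfrak n(x,v)\,dv,
\end{equation}
where $\mathfrak n>0$ is the Gaussian transition density of $z$, common to both models. By Lemma \ref{lem:deconv}, a fixed affine function of $Y(z)$ equals $w$ plus an independent centered Gaussian vector. Thus (\ref{eq:match}) implies that $\nu$ and $c_\theta\tilde\nu$ have the same convolution with one Gaussian law. After convolving further, we may take its covariance to be $\sigma^2\mathbb I$. The measures $e^{-|w|^2/2\sigma^2}\nu$ and $c_\theta e^{-|w|^2/2\sigma^2}\tilde\nu$ then have the same Laplace transform, which is finite everywhere because $|I|\lesssim1+|w|$. Hence $\nu=c_\theta\tilde\nu$.

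For $\theta^\circ$, this says that $e^{P^+g}\Pi$ and $e^{P^+\tilde g}\tilde\Pi$ are proportional. For the other probes, (\ref{eq:nu}) then shows that $P^\bullet g-P^\bullet\tilde g$ is constant. Fix $|v|\le1$, and put
\[
h=Q^{-1}\big[(\gamma-\tilde\gamma)(\cdot+v)-(\gamma-\tilde\gamma)\big].
\]
By (\ref{eq:class}), $h$ vanishes at infinity and the integrals of $|h|$ over lines are uniformly bounded. We have shown that, for all $x$ and all unit vectors $\omega$,
\[
\int_{-\infty}^0\omega_0'h(x+s\omega_0)\,ds=0,\qquad\int_{-\infty}^\infty\omega'h(x+s\omega)\,ds=0 .
\]
Differentiating the first identity along $\omega_0$ gives $\omega_0'h=0$. Take a unit vector $e\perp\omega_0$, and let $f$ be the restriction of $e'h$ to any plane parallel to $\omega_0$ and $e$. By the second identity, $f$ integrates to zero over every line in this plane that is not parallel to $\omega_0$.

We finish with the usual backprojection argument \cite{natterer}. Polar coordinates in the plane give $f*|\cdot|^{-1}=0$, with $|f|*|\cdot|^{-1}$ bounded. The Fourier transform of $|\cdot|^{-1}$ in the plane is a multiple of $|\cdot|^{-1}$. By Fubini's theorem, $f$ therefore annihilates every Schwartz function whose Fourier transform vanishes near the origin. So $f$ is a polynomial, and it is zero because it vanishes at infinity.

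Thus $h=0$ for every $v$. The difference $\gamma-\tilde\gamma$ is constant and hence zero. Finally, $\Pi$ and $\tilde\Pi$ are proportional probability measures, so they are equal.
\end{proof}

\begin{remark}
If the unmodeled dynamics also depend on the input, the theorem identifies $g(\cdot,u)$ at the constant input $u$ that is applied. We do not know whether it extends to all bounded Lipschitz $g$, or whether (\ref{eq:H}) can be weakened to observability.
\end{remark}

\section{Nonparametric Learning from One Trajectory}\label{sec:learn}

We use the two-rate sampling scheme of \cite{note}, but with a fixed ratio. The input equals $u_m$ on $[mT_u,(m+1)T_u)$, where $T_u=kT_s$ and $k\ge12p+3$. When there is no input, this is merely a grouping of the samples. Let $\mathcal D_m$ be generated by the measurements taken strictly before $mT_u$ and by an independent random seed. The input $u_m$ may be any $\mathcal D_m$-measurable vector. Writing $x_m=x(mT_u)$, we require only that the closed loop be stable, in the sense that for some $\Lambda$
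\begin{equation}\label{eq:stable}
\sup_m\E\exp\big((|x_m|^2+|u_m|^2)/\Lambda\big)\le2 .
\end{equation}
If $A$ is Hurwitz and $x(0)$ is bounded or Gaussian, this holds for every controller with bounded inputs, by variation of constants.

From now on, $\epsilon_j\sim\mathcal N(0,V)$, condition (\ref{eq:rank}) holds, and $g$ belongs to the following class, for a known $L$:
\[
\mathcal G_L=\big\{Ed+\gamma:\ |d|\le L,\ \gamma\text{ is $L$-Lipschitz},\ \gamma(x)=0\text{ for }|x|\ge L\big\}.
\]
Constants may depend on the known quantities and on $\Lambda$, but not on $g$ or the controller.

\subsection{Estimator Design}

Suppose that $n\ge3$ periods have been observed, and set
\[
R=(\log n)^{1/3},\qquad b=R^{1/(4p+8)} .
\]
Given a probe $\theta$ and a frequency $\beta\in\R^p$, take $\tau,\mu$ from Lemma \ref{lem:deconv} with $\alpha=0$, and extend both by zero. Put $w_j=R\theta_j+i\tau_j$, and define (with no complex conjugation)
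\begin{multline*}
S_m(\theta,\beta)=\exp\Big\{\sum_{j=0}^N\big(w_j'y_{mk+j}-\tfrac12w_j'Vw_j\big)-iR\langle\tau,\xi\rangle\\
-\int(R\lambda+i\mu)'Bu_m-\tfrac{R^2}2\int\lambda'Q\lambda+\tfrac12\int\mu'Q\mu\Big\}.
\end{multline*}
Let $\bar S$ be the average of $S_0,\ldots,S_{n-1}$, and let $\mathcal B$ be the ball of radius $2L$ about the origin. Fix a real, even Schwartz function $\varphi$ with integral one, whose Fourier transform $\hat\varphi$ is supported in the unit ball. The estimator has three steps.

\begin{enumerate}
\item Fix probes $\theta^1,\ldots,\theta^r$ near $\theta^\circ$ for which the vectors $E'\int\lambda^l$ form a basis of $\R^r$. They exist by Lemma \ref{lem:offset} and (\ref{eq:rank}). Solve $(\int\lambda^l)'Ed=R^{-1}\log\bar S(\theta^l,0)$, $l=1,\ldots,r$, for $d$. Project the solution onto $\{|d|\le L\}$ to get $\hat d$, and let $\hat K=E\hat d$.

\item For $v\in\mathcal B$, compute
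\begin{gather*}
F^\bullet(v)=\operatorname{Re}\,(2\pi)^{-p}\int\hat\varphi(\beta/b)\,e^{-i\beta'v-i\int\mu'\hat K}\,\bar S(\theta^\bullet,\beta)\,d\beta,\\
\hat P^\bullet(v)=\log\frac{F^\bullet(v)\,F^\circ(0)}{F^\bullet(0)\,F^\circ(v)} .
\end{gather*}
The functions $P^\bullet g$ are uniformly bounded over $\mathcal G_L$. Saturate $\hat P^\bullet$ at this bound, and set it to zero where it is undefined.

\item Let $\hat\gamma$ be a measurable minimizer of
\[
\|\hat P^--P^-\gamma\|_{\mathcal B}+\int_{|\omega|=1}\|\hat P^\omega-P^\omega\gamma\|_{\mathcal B}\,d\omega
\]
over the compact set of functions $\gamma$ allowed in $\mathcal G_L$. The estimate is $\hat g_n=\hat K+\hat\gamma$.
\end{enumerate}

\subsection{Rate of Convergence}

The last term in the exponent of $S_m$ undoes a Gaussian convolution, and it multiplies $S_m$ by as much as $e^{O(b^2)}$. The next lemma shows that this factor does not amplify the error of the high-speed limit. Let $\mathcal F_m$ be generated by $\mathcal D_m$ and the state path up to $mT_u$. In period $m$, the quantities $z,I_R,I,G$ are defined with time counted from $mT_u$ and with $z(0)=x_m$.

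\begin{lemma}\label{lem:bias}
Uniformly over $|\beta|\le b$ and the probes used above,
\[
\E\bigg|\frac{\bar S(\theta,\beta)}{c_R\,e^{i\int\mu'K}}-\frac1n\sum_{m<n}\E\big[e^{I+i\beta'z(t_M)}\,\big|\,\mathcal F_m\big]\bigg|\lesssim bR^{-1/4}.
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. By (\ref{eq:ER}), $\E|S_m|^2\le e^{O(R^2)}$, and also $c_R=e^{O(R)}$. Since $S_m$ is $\mathcal F_{m+1}$-measurable, the differences $S_m-\E[S_m|\mathcal F_m]$ are orthogonal. Their contribution is at most $e^{O(R^2)}n^{-1/2}=n^{-1/2+o(1)}$, which is negligible.

Integrating out the measurement noise, and then using (\ref{eq:tilt}) and (\ref{eq:deconv}), gives
\begin{equation}\label{eq:cond}
\frac{\E[S_m|\mathcal F_m]}{c_R\,e^{i\int\mu'K}}=e^{\frac12\Var G}\,\E\big[e^{I_R+i\beta'z(t_M)+iG+iU}\,\big|\,\mathcal F_m\big],
\end{equation}
where $U=\beta'\rho_R(t_M)+\int\mu'\gamma(R\xi+z+\rho_R)$.

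Let $J=\{t:\dist(t,Z)\le R^{-1/2}\}$. Define $\rho^J,I^J,U^J$ in the same way as $\rho_R,I_R,U$, but with $\gamma$ multiplied by $\mathbf 1_J(t)$. Then $|I^J|\lesssim1+\|z\|$ and $|U^J|\lesssim bR^{-1/2}$. Consider the event $\mathcal A=\{\|z\|\le c_1\sqrt R\}$, with $c_1$ small. By (\ref{eq:probe}), on this event all the arguments of $\gamma$ lie outside its support when $t\notin J$, so the two sets of variables coincide.

Let $\|z\|_*$ be the sum of $\|z\|$ and the H\"older seminorm of $z$ of order $1/3$. By (\ref{eq:stable}) and Fernique's theorem, $\|z\|_*$ has Gaussian tails, uniformly in $m$. The Cauchy-Schwarz inequality now shows that replacing $I_R,U$ by $I^J,U^J$ changes (\ref{eq:cond}) by at most $e^{O(b^2)-c_2R}$ in mean, for some $c_2>0$. This is negligible because $b^2=o(R)$.

Given $\mathcal F_m$, the variables $I^J$, $U^J$, and $z(t_M)$ are determined by $\eta(t_M)$ and the increments of $W$ within $J$. Let $G_1$ be the orthogonal projection of $G$ on the Gaussian space that these generate. This space is the orthogonal sum of the span of those increments and the span of the coordinates of
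\[
\eta_1=\int_{[0,t_M]\setminus J}e^{A(t_M-s)}Q^{1/2}dW .
\]
The projection on the first summand has variance $\int_J\mu'Q\mu\lesssim b^2R^{-1/2}$. Since $G$ is uncorrelated with $\eta(t_M)$, its covariance with $\eta_1$ is $O(bR^{-1/2})$. The covariance matrix of $\eta_1$ is uniformly positive definite, and hence $\Var G_1\lesssim b^2R^{-1/2}$.

The remainder $G-G_1$ is independent of this space and of $\mathcal F_m$. Integrating it out turns the modified right side of (\ref{eq:cond}) into
\[
e^{\frac12\Var G_1}\,\E\big[e^{I^J+i\beta'z(t_M)+iG_1+iU^J}\,\big|\,\mathcal F_m\big].
\]
By Cauchy-Schwarz, this is within $O(bR^{-1/4})$ in mean of $\E[e^{I^J+i\beta'z(t_M)}|\mathcal F_m]$.

It remains to compare $I^J$ with $I$. On $\mathcal A$, substitute $t=t_*+s/R$ as before. Both integrands vanish unless $|s|\lesssim1+\|z\|$, and $\|\rho_R\|\lesssim(1+\|z\|)/R$. Moreover,
\[
|R\xi(t)-s\dot\xi(t_*^\pm)|\lesssim\frac{s^2}R,\qquad|\lambda(t)-\lambda(t_*^\pm)|\lesssim\frac{|s|}R,\qquad|z(t)-z(t_*)|\le\|z\|_*\Big(\frac{|s|}R\Big)^{1/3}.
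\]
As $\gamma$ is Lipschitz, $|I^J-I|\lesssim(1+\|z\|_*)^3R^{-1/3}$ on $\mathcal A$. The tail bound then gives $\E|e^{I^J}-e^I|\lesssim R^{-1/3}$.
\end{proof}

We also need a quantitative form of the last step in the proof of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:xray}
Let $\gamma$ be $2L$-Lipschitz and vanish for $|x|\ge L$, and put
$\Delta=\|P^-\gamma\|_{\mathcal B}+\int\|P^\omega\gamma\|_{\mathcal B}\,d\omega$. Then $\|\gamma\|\lesssim\Delta^{1/(2p(p+1))}$.
\end{lemma}

\begin{proof}
We may assume $\Delta\le1$. Put $h=Q^{-1}\gamma$ and $\delta=\Delta^{1/p}$. The function $\omega\mapsto\|P^\omega\gamma\|_{\mathcal B}$ is Lipschitz on a sphere of dimension $p-1$, so it is $\lesssim\delta$ everywhere. Some line in direction $\omega$ meets $\mathcal B$ and misses the support, so the constant subtracted in (\ref{eq:ray}) is also $\lesssim\delta$. Thus the integral of $\omega'h$ over every line in direction $\omega$ is $O(\delta)$. Integrating first along these lines gives $|\omega'\hat h(\beta)|\lesssim\delta$ for $\omega\perp\beta$.

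The integrals of $\omega_0'h$ over segments in $\mathcal B$ parallel to $\omega_0$ are $O(\Delta)$. The Lipschitz bound then gives $\|\omega_0'h\|\lesssim\Delta^{1/2}\le\delta$, and so $|\omega_0'\hat h|\lesssim\delta$. Together these estimates imply $|\hat h(\beta)|\lesssim\delta|\beta|/|\omega_0'\beta|$. Since $\hat h$ is also bounded,
\[
|\hat h(\beta)|\lesssim\big(\delta|\beta|/|\omega_0'\beta|\big)^{1/2},
\]
and the right side is integrable over directions. Smoothing $h$ with $\varphi$ at scale $1/\varrho$ yields $\|h\|\lesssim\varrho^{-1}+\delta^{1/2}\varrho^p$. Optimizing over $\varrho$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:rate}
Uniformly over $g\in\mathcal G_L$ and over all controllers that satisfy (\ref{eq:stable}),
\[
\|\hat g_n-g\|=O_p\big((\log n)^{-1/(24p(p+1)(p+2))}\big).
\]
\end{theorem}

\begin{proof}
The function $\gamma(R\xi(t))$ vanishes outside a set of times of measure $O(1/R)$, so $R^{-1}\log c_R=\int\lambda'K+O(1/R)$. The limit $I$ is uniformly bounded on $\mathcal G_L$. Lemma \ref{lem:bias} with $\beta=0$ therefore gives $\log(\bar S(\theta^l,0)/c_R)=O_p(1)$. Hence $\hat K-K=O_p(1/R)$.

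Let $\mathfrak n_m$ be the Gaussian density of $z(t_M)$ given $\mathcal F_m$, and put
\[
D(v)=\frac1n\sum_{m<n}e^{P^+g(x_m)}\,\mathfrak n_m(v).
\]
By (\ref{eq:I}), the average in Lemma \ref{lem:bias} for $\theta^\bullet$ is $\int e^{i\beta'v}e^{P^\bullet g(v)}D(v)\,dv$. The function $e^{P^\bullet g}D$ has uniformly bounded integral and Lipschitz constant. With $c_R^\bullet$ the constant for $\theta^\bullet$, Fourier inversion shows that $\delta^\bullet=\|F^\bullet/c_R^\bullet-e^{P^\bullet g}D\|_{\mathcal B}$ satisfies
\[
\delta^\bullet\lesssim b^{-1}+b^{p+1}|\hat K-K|+\int_{|\beta|\le b}|\mathrm{err}(\theta^\bullet,\beta)|\,d\beta ,
\]
where $\mathrm{err}$ is the difference bounded in Lemma \ref{lem:bias}. Since $b^{p+1}R^{-1/4}=b^{-1}$, the quantities $\delta^\circ$, $\delta^-$, and $\int\delta^\omega d\omega$ are all $O_p(1/b)$.

Let $D_0=\min_{\mathcal B}D$. Jensen's inequality gives $\log(1/D_0)\lesssim1+\frac1n\sum_m(|x_m|^2+|u_m|^2)$, so $1/D_0=O_p(1)$. The constants $c_R^\bullet$ and the function $D$ cancel in the ratio that defines $\hat P^\bullet$, and $P^\bullet g(0)=0$. Therefore
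\[
\|\hat P^\bullet-P^\bullet g\|_{\mathcal B}\lesssim(\delta^\bullet+\delta^\circ)/D_0 .
\]
When the right side is small this follows by expanding the logarithm, and otherwise it follows from the saturation.

Because $P^\bullet g=P^\bullet\gamma$, the objective in the third step is $O_p(1/b)$ at the true $\gamma$, and hence also at $\hat\gamma$. Applying Lemma \ref{lem:xray} to $\hat\gamma-\gamma$ gives the result.
\end{proof}

\subsection{Limitations on the Rate}

We have not optimized the exponent in Theorem \ref{thm:rate}. However, the inverse problem itself is logarithmically ill-posed as soon as one state is unmeasured. The proof of Theorem \ref{thm:rate} uses only the law of each period given $\mathcal F_m$, so it also covers the independent experiments of the next theorem.

\begin{theorem}\label{thm:lower}
Suppose $\rank C<p$, and observe $n$ independent periods, each with $u=0$ and $x(0)\sim\mathcal N(0,\mathbb I)$. There is $c>0$ such that, for all large $n$ and every estimator $\hat g$,
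\[
\sup_{g\in\mathcal G_L}\mathbb P\big(\|\hat g-g\|\ge c(\log n)^{-4}\big)\ge1/3 .
\]
\end{theorem}

\begin{proof}
Take a unit vector $a\in\ker C$. Let $\chi$ be a small multiple of the bump $\exp(-1/(L^2-|x|^2))$ on $|x|<L$, whose $j$-th derivative along $a$ is at most $c_1^{j+1}(j!)^2$. For large $\Omega$, the functions
\[
g_s(x)=\Omega^{-1}\chi(x)\cos\big(\Omega(a'x+s)\big)\,a
\]
belong to $\mathcal G_L$. Fix a function $\psi$ of the measurements in one period, with $|\psi|\le1$, and let $f(s)$ be its mean under $g_s$. Then $f$ has period $2\pi/\Omega$.

The translate by $sa$ has initial law $\mathcal N(sa,\mathbb I)$ and unmodeled dynamics
\[
h_s(x)=\Omega^{-1}\chi(x-sa)\cos(\Omega a'x)\,a-sAa .
\]
By Girsanov's theorem, $f(s)=\E[\psi e^{\ell(s)}]$, where the expectation is under $g=0$ and
\[
\ell(s)=sa'x(0)-\tfrac12s^2+\int_0^{T_u}h_s(x)'Q^{-1/2}dW-\tfrac12\int_0^{T_u}h_s(x)'Q^{-1}h_s(x)\,dt .
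\]
Derivatives in $s$ no longer fall on the cosine. For $|s|\le1$ and $1\le l\le j$, the Burkholder-Davis-Gundy inequality bounds the $L^{2j}$ norm of $\ell^{(l)}(s)$ by $c_2^l(l!)^2\sqrt j$, uniformly in $\Omega$. Each moment of $e^{\ell(s)}$ is bounded as well. Fa\`a di Bruno's formula, which is a sum over at most $j^j$ set partitions, and H\"older's inequality now give $\|f^{(j)}\|\le(c_3j)^{4j}$.

Every derivative of $f$ has a zero in each period, so the oscillation of $f$ is at most $(2\pi/\Omega)^j(c_3j)^{4j}$. With $j$ a small multiple of $\Omega^{1/4}$, this is at most $e^{-c_4\Omega^{1/4}}$. Take $\Omega=(2\log n/c_4)^4$. Since $\psi$ was arbitrary, the laws of all the data under $g_0$ and $g_{\pi/\Omega}$ are within $1/n$ in total variation. But $\|g_0-g_{\pi/\Omega}\|\ge2\chi(0)/\Omega$. Under one of these two models, any estimator therefore errs by at least $\chi(0)/\Omega$ with probability at least $(1-1/n)/2$.
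\end{proof}

\begin{remark}
For independent experiments, the minimax rate thus lies between two powers of $\log n$. We have not proved the lower bound for a single uninterrupted trajectory.
\end{remark}

\section{Convergence of the Filter and the Control Law}\label{sec:epi}

We return to a single trajectory under the assumptions of Theorem \ref{thm:rate}. The controller may use the estimates defined below, because they are functions of past measurements.

\subsection{Adaptive Filter}

With process noise, the best possible description of the state is the conditional law $\Pi_m$ of $x_m$ given $\mathcal D_m$. Computing it requires $g$. We instead run the Bayes filter with the current estimate $\hat g_m$ during period $m$ (taking $\hat g_m=0$ for $m<3$), and call the result $\hat\Pi_m$. It may start from any $\hat\Pi_0$ with finite relative entropy $\KL(\Pi_0\|\hat\Pi_0)$.

Let $d_{BL}$ be the bounded-Lipschitz metric on probability measures. The argument below follows van Handel's idea of deducing agreement of filters from agreement of output predictions \cite{vanhandel}. The nonlinear observability that it needs is supplied by Theorem \ref{thm:main}.

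\begin{theorem}\label{thm:filter}
As $n\to\infty$, we have $\frac1n\sum_{m<n}\E\,d_{BL}(\hat\Pi_m,\Pi_m)\to0$.
\end{theorem}

\begin{proof}
Write $\mathcal P(\Pi,g,u)$ for the law of the measurements in one period. The filter $\hat\Pi_m$ is exact for an auxiliary system that has the same controller, initial law $\hat\Pi_0$, and unmodeled dynamics $\hat g_m$ in period $m$. By Girsanov's theorem, the relative entropy of the true system with respect to the auxiliary one, over $n$ periods, is at most
\[
\KL(\Pi_0\|\hat\Pi_0)+O\Big(\sum_{m<n}\E\|\hat g_m-g\|^2\Big)=o(n).
\]
Here we used Theorem \ref{thm:rate} and the boundedness of $\mathcal G_L$. Let $\delta_m$ be the total variation distance between $\mathcal P(\Pi_m,g,u_m)$ and $\mathcal P(\hat\Pi_m,\hat g_m,u_m)$. Data processing, the chain rule, and Pinsker's inequality give $\sum_{m<n}\E\delta_m^2=o(n)$.

We claim that for all $\varepsilon,\Gamma>0$ there is $\delta>0$ with the following property. If $\int|x|^2d\Pi+|u|^2\le\Gamma$, if $\hat g\in\mathcal G_L$ satisfies $\|\hat g-g\|\le\delta$, and if $\mathcal P(\Pi,g,u)$ and $\mathcal P(\hat\Pi,\hat g,u)$ are within $\delta$ in total variation, then $d_{BL}(\Pi,\hat\Pi)\le\varepsilon$.

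Suppose not, and take counterexamples with $\delta\to0$. Along a subsequence, $\Pi\to\Pi_*$ weakly and $u\to u_*$. By Gronwall's inequality, $\mathcal P$ is weakly continuous in its three arguments, so both output laws converge to $\mathcal P(\Pi_*,g,u_*)$. The measurements are an injective linear function of the initial state plus a tight term. Hence the laws $\hat\Pi$ are tight, and a further subsequence converges to some $\hat\Pi_*\ne\Pi_*$. But then $\mathcal P(\hat\Pi_*,g,u_*)=\mathcal P(\Pi_*,g,u_*)$, contrary to Corollary \ref{cor:rank}.

By (\ref{eq:stable}) and Markov's inequality, $(\Pi_m,u_m)$ violates the moment condition with probability $O(1/\Gamma)$. The other two conditions fail for an expected fraction of the periods that tends to zero. The limit superior of the average is therefore at most $\varepsilon+O(1/\Gamma)$, and both $\varepsilon$ and $\Gamma$ are arbitrary.
\end{proof}

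\subsection{Epi-convergence}

Fix a prediction horizon, and a cost on the state path and input sequence that is bounded and Lipschitz in the path, uniformly over inputs. Let $\mathcal J(\mathbf u;\Pi,g)$ be its expectation under (\ref{eq:model}) for the input sequence $\mathbf u$. As in LBMPC, the learned and the true objectives are minimized over the same feasible set $\mathcal U_m$. The next result gives uniform convergence of the objectives on average over time, which is the property that underlies the epi-convergence argument of \cite{note}.

\begin{corollary}
Let $\Delta_m=\sup_{\mathbf u}|\mathcal J(\mathbf u;\hat\Pi_m,\hat g_m)-\mathcal J(\mathbf u;\Pi_m,g)|$. Then $\frac1n\sum_{m<n}\E\Delta_m\to0$. Every minimizer of the learned objective over $\mathcal U_m$ is $2\Delta_m$-optimal for the MPC that knows $g$ and uses the exact filter.
\end{corollary}

\begin{proof}
Drive both systems with the same Brownian motion. Gronwall's inequality shows that the expected cost is a bounded Lipschitz function of the initial state, and that it changes by $O(\|\hat g_m-g\|)$ when $g$ is replaced by $\hat g_m$. Thus $\Delta_m\lesssim d_{BL}(\hat\Pi_m,\Pi_m)+\|\hat g_m-g\|$, and Theorems \ref{thm:rate} and \ref{thm:filter} apply. The last claim follows by comparing the two objectives at the minimizer and at any competitor.
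\end{proof}

\begin{remark}
This is a statement about performance. The deterministic state constraints guaranteed in \cite{lbmpc} require bounded disturbances, and we make no such guarantee under Gaussian process noise.
\end{remark}

\end{document}
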